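\documentclass[10pt,letterpaper]{article}
\usepackage[left=0.9in,right=0.9in,top=1in,bottom=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\conv}{\mathrm{conv}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{The strength of sequence-independent lifting for separable bilinear sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how well the convex hull of a separable bipartite bilinear set can be approximated by inequalities that are lifted from minimal covers in a sequence-independent way. Gu, Dey, and Richard, who introduced this technique for such sets, proved a constant-factor guarantee for their seed inequality. We first show that the guarantee does not survive lifting: all their lifted bilinear cover inequalities together can leave an unbounded gap. We then replace their two-slope function with a truncated one, which gives a family of closed-form, second-order cone representable inequalities. Our main result is that, for coefficients of arbitrary signs and for every linear objective, this family closes at least a fraction $1-\frac{1}{2e}\approx 0.816$ of the gap between the box bound and the optimal value. Finally, we prove that this constant is the exact limit of the technique. It cannot be improved by using all minimal covers, all convex seed inequalities, and all subadditive functions at once.
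\end{abstract}

\section{Introduction}

\subsection{Lifted cover inequalities for bilinear constraints}

Lifting extends a \textit{seed inequality}, which is valid when some variables are fixed, to an inequality that is valid when they are free. If the lifting function of the seed is bounded above by a subadditive function, then all fixed variables can be treated at once. This idea, known as \textit{sequence-independent lifting}, comes from integer programming~\cite{wolsey,gns}.

Gu, Dey, and Richard~\cite{gdr} developed it for \textit{separable bipartite bilinear sets}
\begin{equation}\label{eq:Q}
Q:=\Bigl\{\,(x,y)\in[0,1]^n\times[0,1]^n \Bigm| \sum_{i=1}^n a_ix_iy_i\ge d\,\Bigr\}.
\end{equation}
The convex hull of $Q$ has a disjunctive second-order cone formulation of exponential size~\cite{dsw}, so one looks for cutting planes in the original variables. In~\cite{gdr}, pairs $(x_i,y_i)$ are fixed until the remaining coefficients form a minimal cover. A \textit{bilinear cover inequality} is written for this restriction and is lifted with a two-slope subadditive function. The resulting \textit{lifted bilinear cover inequalities} perform well on sparse random instances~\cite{gdr2}.

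\subsection{Goal of this paper}

The choice of seed in~\cite{gdr} is supported by an approximation theorem. If the coefficients of $Q$ themselves form a minimal cover, then the seed bounds every nonnegative linear objective within a factor of $4$ \cite[Theorem~4 and its proof]{gdr}. In that case there is nothing to lift. We study the question that this leaves: \textit{what guarantee remains after lifting, and what is the best guarantee that sequence-independent lifting from minimal covers can give?}

We compare families of inequalities by their worst-case bounds, in the manner of Goemans~\cite{goemans}. For the $0$-$1$ minimum knapsack problem, the \textit{knapsack-cover inequalities} of Carr, Fleischer, Leung, and Phillips~\cite{cflp} have gap exactly $2$, and Carnes and Shmoys~\cite{cs} gave a primal-dual proof of the upper bound. Fielbaum, Morales, and Verschae~\cite{fmv} extended the inequalities, again with gap $2$, to items that can be taken partially at a nondecreasing cost. For bilinear constraints with $a>0$ and $d>0$, Tawarmalani, Richard, and Chung~\cite{trc} showed that
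\begin{equation}\label{eq:trc}
\sum_{i=1}^n\sqrt{a_ix_iy_i}\ge\sqrt d
\end{equation}
describes the convex hull over the nonnegative orthant, that is, without upper bounds.

Our inequalities combine the truncation of~\cite{cflp} with the square roots of~\cite{trc}, and our proof starts from a dual ascent like those of~\cite{cs,fmv}. The analysis that leads to a sharp factor below $2$, and the matching limit on lifting, appear to be new. We know of no earlier constant-factor guarantee for closed-form inequalities in the original variables of a general set~\eqref{eq:Q}.

\subsection{Main contributions}
\begin{itemize}
\item \textit{Does the guarantee survive two-slope lifting?} It does not. With three pairs of variables, the lifted bilinear cover inequalities can miss the optimal value by an arbitrarily large factor, even together with \eqref{eq:trc} and the McCormick relaxation.
\item \textit{Truncated bilinear cover inequalities.} We lift from covers of size one with a function that is constant for large arguments. The resulting inequalities have a closed form for coefficients of any sign, and they can be separated approximately in polynomial time.
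\item \textit{A guarantee for every separable set.} These inequalities always close a fraction $1-\frac1{2e}$ of the gap between the box bound and the optimal value. For nonnegative objectives this is a factor of $\frac{2e}{2e-1}<1.226$.
\item \textit{The limit of sequence-independent lifting.} No other choice of minimal covers, seeds, subadditive functions, and concave lifting terms gives a better constant.
\end{itemize}

\paragraph{Notation and organization of the paper}
We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$, and $B=[0,1]^{2n}$. The letter $e$ always denotes Euler's number. We assume throughout that $Q\neq\emptyset$ and that every $a_i$ is nonzero, since a pair with $a_i=0$ can be deleted. Section~\ref{sec:main} states the results and Section~\ref{sec:future} lists some open questions. The proofs are in Sections~\ref{sec:weak}--\ref{sec:limit}.

\section{Main results}\label{sec:main}

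We begin with a small example that shows where the two-slope function loses strength.

\begin{example}\label{ex:one}
Consider the constraint $100x_1y_1+100x_2y_2\ge1$ and fix $x_2=y_2=0$. After scaling, the bilinear cover inequality of the restriction is $10\sqrt{x_1y_1}\ge1$. Its lifting function equals $1-\sqrt{1-\delta}$ for $\delta\in[0,1]$ and equals $1$ for $\delta\ge1$. The two-slope function bounds it by $\delta$ for all $\delta\ge0$, which gives
\[
10\sqrt{x_1y_1}+100\min\{x_2,y_2\}\ge1 .
\]
The bound $\min\{\delta_+,1\}$ is also subadditive, and it gives
\[
10\sqrt{x_1y_1}+\min\{100x_2,\,100y_2,\,10\sqrt{x_2y_2}\}\ge1 .
\]
When all variables equal $1/100$, the first inequality holds, whereas the left-hand side of the second is $1/5$.
\end{example}

\subsection{Sequence-independent cover cuts and their strength}

We first recall the framework of~\cite{gdr}. Given a partition $\Lambda=\{I,J_0,J_1\}$ of $[n]$, fix the pairs in $J_0$ at $(0,0)$ and those in $J_1$ at $(1,1)$, and let $d^\Lambda:=d-\sum_{i\in J_1}a_i$. The partition is \textit{minimal cover yielding} if $d^\Lambda>0$, the coefficients indexed by $I$ are positive, their sum exceeds $d^\Lambda$, and the sum over any proper subset of $I$ does not.

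\begin{definition}\label{def:cut}
Let $\Lambda$ be a minimal cover yielding partition. Let $h:[0,1]^{2|I|}\to\Real$ be concave and let $h(x_I,y_I)\ge r$ be valid for the restriction. Its lifting function is
\[
\phi(\delta):=\sup\Bigl\{\,r-h(x_I,y_I)\Bigm|\sum_{i\in I}a_ix_iy_i\ge d^\Lambda-\delta,\ (x_I,y_I)\in[0,1]^{2|I|}\Bigr\}.
\]
Let $\psi:\Real\to\Real$ be subadditive with $\psi(0)=0$ and $\psi\ge\phi$. Let $\gamma_i$ be concave functions on $[0,1]^2$ such that $\gamma_i(x,y)\ge\psi(a_ixy)$ for $i\in J_0$ and $\gamma_i(x,y)\ge\psi(a_ixy-a_i)$ for $i\in J_1$. We call
\begin{equation}\label{eq:cut}
h(x_I,y_I)+\sum_{i\in J_0\cup J_1}\gamma_i(x_i,y_i)\ge r
\end{equation}
a \emph{sequence-independent cover cut}.
\end{definition}

Every such cut is valid for $Q$ \cite[Proposition~1]{gdr}. The following notation lets us treat both signs of $a_i$ together.

\begin{notation}
Let $b_i:=|a_i|$ and $\bar d:=d+\sum_{i:a_i<0}b_i$. For $(x,y)\in[0,1]^2$, let
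\[
\begin{array}{lll}
w_i(x,y):=b_ixy, & \bar w_i(x,y):=b_i\min\{x,y\} & \text{if } a_i>0,\\[2pt]
w_i(x,y):=b_i(1-xy),\quad & \bar w_i(x,y):=b_i\min\{1,2-x-y\}\quad & \text{if } a_i<0 .
\end{array}
\]
For $A\subseteq[n]$, the \emph{residual} of $A$ is $D_A:=\bar d-\sum_{i\in A}b_i$.
\end{notation}

We have $0\le w_i\le\bar w_i\le b_i$. The constraint of $Q$ reads $\sum_i w_i(x_i,y_i)\ge\bar d$, and its McCormick relaxation~\cite{mccormick} reads $\sum_i\bar w_i(x_i,y_i)\ge\bar d$. We denote by $S(Q)$ the set of points of $B$ that satisfy the McCormick relaxation and all sequence-independent cover cuts.

\begin{definition}
Given a linear objective $f$, write $z(U):=\inf_U f$. A set $R$ with $Q\subseteq R\subseteq B$ has \emph{strength at least} $\alpha\in[0,1]$ if
\[
z(R)-z(B)\ \ge\ \alpha\,\bigl(z(Q)-z(B)\bigr)\qquad\text{for every linear } f .
\]
The \emph{strength} of $R$ is the largest such $\alpha$.
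\end{definition}

By the separation theorem, this condition is equivalent to $R\subseteq\alpha\,\conv(Q)+(1-\alpha)B$. For an objective with nonnegative coefficients it reads $z(R)\ge\alpha z(Q)$.

\subsection{Lifting with the two-slope function}

The lifted bilinear cover inequalities \cite[Theorem~6]{gdr} are cuts of the form \eqref{eq:cut} whose seed is
\[
\sum_{i\in I}\frac{\sqrt{a_i}}{\sqrt{a_i}-\sqrt{a_i-\Delta}}\bigl(\sqrt{x_iy_i}-1\bigr)\ge-1,\qquad \Delta:=\sum_{i\in I}a_i-d^\Lambda,
\]
and whose function $\psi$ is linear on $[0,\infty)$. In Example~\ref{ex:one}, their weakness could be repaired by adding \eqref{eq:trc}. With one more pair this is no longer possible.

\begin{theorem}\label{thm:weak}
For $M\ge3$, let $Q$ be defined by $Mx_1y_1+Mx_2y_2+(M-2)x_3y_3\ge M-1$. The subset of $B$ defined by the McCormick relaxation, inequality \eqref{eq:trc}, and all lifted bilinear cover inequalities has strength at most $2/\sqrt M$.
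\end{theorem}

The proof, in Section~\ref{sec:weak}, lists the minimal cover yielding partitions and checks one point against each of them.

\subsection{Lifting with a truncated function}

\begin{definition}
For $D>0$ and $(x,y)\in[0,1]^2$, let
\[
g_i^D(x,y):=\begin{cases}
\min\bigl\{a_ix,\ a_iy,\ \sqrt{Da_ixy}\bigr\} & \text{if } a_i>0,\\[2pt]
\min\bigl\{b_i,\ b_i(2-x-y),\ D\bigr\} & \text{if } a_i<0 .
\end{cases}
\]
The \emph{truncated bilinear cover inequality} of a set $A\subseteq[n]$ with $D_A>0$ is
\begin{equation}\label{eq:trunc}
\sum_{i\notin A}g_i^{D_A}(x_i,y_i)\ \ge\ D_A .
\end{equation}
We denote by $R(Q)$ the set of points of $B$ that satisfy all inequalities \eqref{eq:trunc}.
\end{definition}

One conic constraint $s_i^2\le x_iy_i$ per pair suffices for the whole family, because \eqref{eq:trunc} is polyhedral in $(x,y,s)$ when $s_i$ replaces $\sqrt{x_iy_i}$. The next two propositions are proved in Section~\ref{sec:props}.

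\begin{proposition}\label{prop:valid}
If $a_j>D_A$ for some $j\notin A$, then \eqref{eq:trunc} is a sequence-independent cover cut with $I=\{j\}$ and $\psi(\delta)=\min\{\delta_+,D_A\}$. Otherwise \eqref{eq:trunc} is implied by the McCormick relaxation. In particular, $Q\subseteq S(Q)\subseteq R(Q)$.
\end{proposition}

\begin{proposition}\label{prop:sep}
Let $a$ and $d$ be integral. Given a rational point of $B$ and a rational $\epsilon\in(0,1)$, one can either find a violated inequality \eqref{eq:trunc} or conclude that each of them holds with right-hand side $(1-\epsilon)D_A$, in time polynomial in the input size and $1/\epsilon$.
\end{proposition}

We can now state our main result. It makes no assumption on the signs or the sizes of the coefficients.

\begin{theorem}\label{thm:main}
For every separable bipartite bilinear set $Q$, the relaxation $R(Q)$ has strength at least $1-\frac1{2e}$. That is,
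\[
\conv(Q)\ \subseteq\ R(Q)\ \subseteq\ \Bigl(1-\frac1{2e}\Bigr)\conv(Q)+\frac1{2e}\,B .
\]
\end{theorem}

The proof is given in Section~\ref{sec:proofmain}. For a given objective, it builds a chain of at most $n$ sets $A$ and a multiplier for each. The primal-dual method would ordinarily compare the resulting bound with one feasible solution. We compare it with a whole family of solutions, obtained by stopping at different places in the chain. Integrating these comparisons against the weight $t^{-2}$, where $t$ is the square root of the residual, produces the constant.

The proof also shows that relaxing the right-hand sides as in Proposition~\ref{prop:sep} multiplies the guarantee by $1-\epsilon$.

\begin{remark}
The truncated inequalities do not dominate those of~\cite{gdr}. For the constraint $x_1y_1+x_2y_2\ge5/4$, the point with $x_1=y_1=1/2$ and $x_2=y_2=3/4$ lies in $R(Q)$. It violates the bilinear cover inequality $\sqrt{x_1y_1}+\sqrt{x_2y_2}\ge3/2$.
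\end{remark}

\subsection{The limit of sequence-independent lifting}

Inequalities \eqref{eq:trunc} use little of the freedom in Definition~\ref{def:cut}. Their covers have one element, and their function $\psi$ vanishes for negative arguments. In the worst case, the remaining freedom gains nothing.

\begin{theorem}\label{thm:limit}
For every $\epsilon>0$, there are a set $Q$ with positive coefficients and a nonnegative objective such that $z(Q)=1$ and $z(S(Q))<1-\frac1{2e}+\epsilon$.
\end{theorem}

Combining this with Proposition~\ref{prop:valid} and Theorem~\ref{thm:main} answers our question.

\begin{corollary}
The infimum over all $Q$ of the strength of $S(Q)$ is exactly $1-\frac1{2e}$. The same holds for $R(Q)$.
\end{corollary}

The proof of Theorem~\ref{thm:limit}, in Section~\ref{sec:limit}, uses one large coefficient and many small ones. It rests on a fact familiar from integer programming: a subadditive cut stays valid when a fixed variable is copied any number of times. In these instances the inequality $f\ge1$, which closes the whole gap, is itself an affine lifting of a seed for a minimal cover (Remark~\ref{rem:price}). The loss of $\frac1{2e}$ is therefore caused by the subadditive framework, and not by the restriction to minimal covers.

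\section{Future directions}\label{sec:future}

Theorem~\ref{thm:limit} does not apply to exact sequential lifting, in which the lifting function is recomputed after each variable. It would be interesting to know the worst-case strength of the bilinear cover inequality when it is lifted in this way. A second question concerns products of three or more variables. The inequalities \eqref{eq:trunc} have an evident analogue there, but our analysis is specific to square roots. Finally, we have not tested the inequalities numerically. They need the same conic constraints as the cuts of~\cite{gdr2}, so the two families could be separated in a single cutting-plane loop.

\section{Proof of Theorem~\ref{thm:weak}}\label{sec:weak}

\begin{proof}
Let $f=x_1+y_1+x_2+y_2$, so that $z(B)=0$. Every point of $Q$ has $x_1y_1+x_2y_2\ge1/M$, and hence
\[
f\ge2\sqrt{x_1y_1}+2\sqrt{x_2y_2}\ge2/\sqrt M .
\]
Consider the point with $x_1=y_1=x_2=y_2=1/M$ and $x_3=y_3=1$, at which $f=4/M$. It suffices to show that this point belongs to the relaxation. The McCormick inequality reads $1+1+(M-2)\ge M-1$. Inequality \eqref{eq:trc} reads $2/\sqrt M+\sqrt{M-2}\ge\sqrt{M-1}$, which follows by squaring.

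Let $\Lambda$ be minimal cover yielding and put $D=d^\Lambda$. As $D>0$, neither $1$ nor $2$ is in $J_1$. As $a_3<d$, one of them is in $I$. By symmetry and minimality we may take $I=\{1\}$ and $2\in J_0$. In the notation of \cite[Theorems~5 and~6]{gdr}, we then have $\Delta=M-D$ and $l_+=1/\bigl(\sqrt D(\sqrt M-\sqrt D)\bigr)$, and $\gamma_i(x,y)=l_+a_i\min\{x,y\}$ for $i\in J_0$. After division by $l_+$, the lifted inequality is
\[
\sqrt{DMx_1y_1}+M\min\{x_2,y_2\}+\gamma_3(x_3,y_3)/l_+\ \ge\ D .
\]
At our point the second term equals $1$. If $3\in J_0$, then $D=M-1$ and the third term equals $M-2$. If $3\in J_1$, then $D=1$ and $\gamma_3(1,1)\ge\psi(0)=0$. The inequality holds in both cases.
\end{proof}

\section{Proofs of Propositions~\ref{prop:valid} and~\ref{prop:sep}}\label{sec:props}

\begin{proof}[Proof of Proposition~\ref{prop:valid}]
Put $D=D_A$. Each function $g_i^D$ is concave and satisfies
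\begin{equation}\label{eq:gw}
g_i^D\ge\min\{w_i,D\}\quad\text{on }[0,1]^2 .
\end{equation}

Suppose first that $a_j>D$ for some $j\notin A$. Let $I=\{j\}$, let $J_1=\{i\in A\mid a_i>0\}\cup\{i\notin A\mid a_i<0\}$, and put the other indices in $J_0$. Then $d^\Lambda=D$, so the partition is minimal cover yielding. Take the seed $g_j^D(x_j,y_j)\ge D$. Like the bilinear cover inequality of this restriction, it is equivalent on $[0,1]^2$ to $a_jx_jy_j\ge D$. By \eqref{eq:gw},
\[
\phi(\delta)\le D-\min\{(D-\delta)_+,D\}=\min\{\delta_+,D\}=\psi(\delta).
\]
The function $\psi$ is subadditive, since $\psi(\delta+\delta')\le\psi(\delta_++\delta'_+)\le\psi(\delta)+\psi(\delta')$. For $i\notin A\cup\{j\}$, the argument of $\psi$ in Definition~\ref{def:cut} is $w_i(x,y)$, so \eqref{eq:gw} allows us to choose $\gamma_i=g_i^D$. For $i\in A$, the argument is nonpositive, so we may choose $\gamma_i=0$. The resulting cut is \eqref{eq:trunc}.

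Suppose next that $a_i\le D$ for all $i\notin A$. Then $g_i^D=\min\{\bar w_i,D\}$ for these indices. Since $\bar w_i\le b_i$, the McCormick inequality implies $\sum_{i\notin A}\bar w_i\ge D$. This remains true when each of the nonnegative terms is truncated at $D$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
We guess the residual approximately, as is customary for knapsack-cover inequalities; see, e.g., \cite{cq}. Note that $g_i^D$ is nondecreasing in $D$ and that $g_i^D/D$ is nonincreasing in $D$. Let $\rho=1+\epsilon/3$. For each $D\in\{1,\rho,\rho^2,\dots\}$ with $D\le\bar d$, consider the minimum knapsack problem
\[
V_D:=\min\Bigl\{\,\sum_{i\notin A}g_i^D(x_i,y_i)\Bigm| A\subseteq[n],\ D_A\ge D\Bigr\}.
\]
Round its costs up to rationals within a factor $\rho$, and apply a fully polynomial approximation scheme~\cite{gl} with ratio $\rho$. This gives a feasible set $A$ whose rounded cost is at most $\rho^2V_D$. If that cost is less than $D$, then $\sum_{i\notin A}g_i^{D_A}/D_A\le\sum_{i\notin A}g_i^D/D<1$, and \eqref{eq:trunc} is violated.

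If this never happens, then $V_D\ge D/\rho^2$ for every $D$ considered. Any $A$ with $D_A>0$ has $1\le D_A\le\bar d$, so $D\le D_A<\rho D$ for one of these values. Then $\sum_{i\notin A}g_i^{D_A}\ge V_D\ge D_A/\rho^3\ge(1-\epsilon)D_A$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

If $\bar d\le0$, then $Q=B$ and there is nothing to prove, so we assume $\bar d>0$. Fix an objective $f=\sum_i(p_ix_i+q_iy_i)$. Let $f_i(x,y)$ be $p_ix+q_iy$ minus its minimum over $[0,1]^2$, so that $f-z(B)=\sum_if_i$. For $w\in[0,b_i]$, define the cost of using pair $i$ at level $w$ by
\[
c_i(w):=\min\{\,f_i(x,y)\mid w_i(x,y)\ge w,\ (x,y)\in[0,1]^2\,\}.
\]
Put $T:=z(Q)-z(B)$. By construction,
\begin{equation}\label{eq:primal}
T\le\sum_{i=1}^n c_i(\omega_i)\qquad\text{whenever }\ 0\le\omega_i\le b_i\ \text{ and }\ \sum_{i=1}^n\omega_i\ge\bar d .
\end{equation}
We need three lemmas. The first describes the functions $c_i$, the second constructs a dual bound, and the third is a numerical inequality.

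\begin{lemma}\label{lem:cost}
For each $i\in[n]$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item The function $c_i$ is continuous and nonnegative, with $c_i(0)=0$. On $(0,b_i]$, the ratio $c_i(w)/w$ is nonincreasing and the ratio $c_i(w)/\sqrt w$ is nondecreasing.
\item Suppose that finitely many numbers $\lambda_l\ge0$ and $D_l>0$ satisfy $\sum_l\lambda_l\min\{w,\sqrt{D_lw}\}\le c_i(w)$ for all $w\in[0,b_i]$. Then $\sum_l\lambda_lg_i^{D_l}\le f_i$ on $[0,1]^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry we may assume $p_i\ge q_i$.

Suppose first that $a_i>0$ and $q_i>0$. Minimizing $p_ix+q_iy$ along the hyperbola $xy=w/a_i$, as in \cite[Lemma~1]{gdr}, gives
\[
c_i(w)=\begin{cases}2\sqrt{p_iq_iw/a_i}&\text{if } w/a_i\le q_i/p_i,\\ p_iw/a_i+q_i&\text{if } w/a_i\ge q_i/p_i.\end{cases}
\]
This yields (i), because $p_it+q_i/t$ increases for $t\ge\sqrt{q_i/p_i}$. In (ii), both sides of the conclusion are positively homogeneous, so we may assume $\max\{x,y\}=1$. With $w=a_ixy=a_i\min\{x,y\}$, we then have $g_i^D(x,y)=\min\{w,\sqrt{Dw}\}$ and $c_i(w)\le f_i(x,y)$. This proves (ii).

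In all other cases we claim that, for some $\kappa\ge0$, we have $f_i\ge\kappa\bar w_i/b_i$ and $c_i(w)=\kappa w/b_i$. As $\bar w_i\ge w_i$, it suffices to check the inequality and to give a point that attains the stated value of $c_i(w)$.
\begin{itemize}
\item If $a_i>0$ and $q_i\le0<p_i$, then $f_i\ge p_ix$. Take $\kappa=p_i$ and the point $(w/b_i,1)$.
\item If $a_i<0$ and $p_i<0$, then $f_i\ge|p_i|(2-x-y)$. Take $\kappa=|p_i|$ and the point $(1-w/b_i,1)$.
\item If $a_i>0$ and $p_i\le0$, then $f_i(1,1)=0$. If $a_i<0$ and $p_i\ge0$, then $f_i$ vanishes at a point with $x=0$. At these points $w_i=b_i$, so we take $\kappa=0$.
\end{itemize}
Now (i) is clear. For (ii), note that $g_i^D\le\min\{\bar w_i,\sqrt{D\bar w_i}\}$. Hence $\sum_l\lambda_lg_i^{D_l}\le c_i(\bar w_i)\le f_i$.
\end{proof}

\begin{lemma}\label{lem:dual}
There exist sets $\emptyset=A_0\subset A_1\subset\dots\subset A_K$ with $A_{k+1}=A_k\cup\{i_k\}$ and residuals $D_0>\dots>D_K>0$, multipliers $\lambda_0,\dots,\lambda_K\ge0$, an index $j\notin A_K$, and a level $w^*\in[D_K,b_j]$ such that
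\begin{enumerate}[label=(\roman*)]
\item $c_{i_k}(b_{i_k})=(D_k-D_{k+1})\sum_{l\le k}\lambda_l$ for $0\le k<K$;
\item $c_j(w^*)=\sum_{l=0}^K\lambda_l\min\{w^*,\sqrt{D_lw^*}\}$;
\item $L:=\sum_{l=0}^K\lambda_lD_l\le z(R(Q))-z(B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\pi_k(w):=\sum_{l\le k}\lambda_l\min\{w,\sqrt{D_lw}\}$, with $\pi_{-1}=0$. Suppose that we have constructed $A_k$ with $D_k>0$, and that $\pi_{k-1}\le c_i$ on $[0,b_i]$ for all $i\notin A_k$. Since $Q\ne\emptyset$, we have $A_k\ne[n]$. Set
\[
\lambda_k:=\min\Bigl\{\frac{c_i(w)-\pi_{k-1}(w)}{\min\{w,\sqrt{D_kw}\}}\Bigm| i\notin A_k,\ \min\{b_i,D_k\}\le w\le b_i\Bigr\}\ \ge0 .
\]
For $i\notin A_k$, the inequality $\pi_k\le c_i$ holds on $[\min\{b_i,D_k\},b_i]$ by this choice. It extends to $[0,b_i]$, because $\pi_k(w)/w$ is constant on $(0,D_k]$ and $c_i(w)/w$ is nonincreasing.

Let $(i,w)$ attain the minimum. If $w\ge D_k$, stop with $K=k$, $j=i$, and $w^*=w$, which gives (ii). Otherwise $w=b_i<D_k$, and we continue with $i_k=i$. In that case $D_{k+1}=D_k-b_i>0$, and (i) holds for this $k$. The process stops because the sets $A_k$ grow.

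For (iii), let $k(i)$ be the largest $k$ with $i\notin A_k$, so that $\pi_{k(i)}\le c_i$. For any point of $R(Q)$, inequalities \eqref{eq:trunc} and Lemma~\ref{lem:cost}(ii) give
\[
L\le\sum_{l=0}^K\lambda_l\sum_{i\notin A_l}g_i^{D_l}(x_i,y_i)=\sum_{i=1}^n\sum_{l\le k(i)}\lambda_lg_i^{D_l}(x_i,y_i)\le\sum_{i=1}^nf_i(x_i,y_i).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:num}
Let $0<v\le1<T$, $0\le m\le1$, and $X\ge0$, and put $C=X+m(1-v^2)$. If $C\ge T-v$ and $CX\ge(T-1)^2$, then
\[
\Phi:=\frac{T-v-C}{v}+2m(1-v)\ \le\ \ln\frac Tv .
\]
\end{lemma}

\begin{proof}
Let $\theta=\frac12\ln(T/v)$ and $Y=\tanh\theta=(T-v)/(T+v)$, so that $Y\le\theta$. We must show that $\Phi\le2\theta$. If $T+v\ge2$, then $Y=1-2v/(T+v)\ge1-v$, and so $\Phi\le2(1-v)\le2\theta$.

Assume now that $T+v<2$, which implies $v<1$. Let $\xi=(T-1)/(T-v)\in(0,1)$ and $\rho=C/(T-v)\ge1$. Substituting $m(1-v)=(C-X)/(1+v)$ and using $X\ge(T-1)^2/C$, we obtain
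\[
\Phi=\frac{T-v}{v}-\frac{(1-v)C+2vX}{v(1+v)}\le\frac{T-v}{v(1+v)}\bigl(1+v-F(\rho)\bigr),\qquad F(\rho):=(1-v)\rho+\frac{2v\xi^2}{\rho}.
\]

If $2v\xi^2\ge1-v$, then $F(\rho)\ge(1-v)(\rho+1/\rho)\ge2(1-v)$. Since $3v-1\le v(1+v)$ and $T+v<2$,
\[
\Phi\le(T-v)\frac{3v-1}{v(1+v)}\le T-v\le2Y\le2\theta .
\]

If $2v\xi^2<1-v$, then $F$ is increasing on $[1,\infty)$, so $1+v-F(\rho)\le2v(1-\xi^2)$. Note that $1+v=(T+v)(1-\xi Y)$, and that $Y=2\tau/(1+\tau^2)$ for $\tau=\tanh(\theta/2)$. Therefore
\[
\Phi\le\frac{2(T-v)(1-\xi^2)}{1+v}=\frac{2Y(1-\xi^2)}{1-\xi Y}=\frac{4\tau(1-\xi^2)}{1-\xi^2+(\xi-\tau)^2}\le4\tau\le2\theta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:dual} and put $E:=T-L$. Since $Q\subseteq R(Q)$, we have $E\ge0$. By Lemma~\ref{lem:dual}(iii), it suffices to prove that $E\le T/(2e)$. Summing Lemma~\ref{lem:dual}(i) shows that the cost of using all pairs of $A_k$ fully is
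\begin{equation}\label{eq:costA}
\sum_{i\in A_k}c_i(b_i)=\sum_{l<k}\lambda_l(D_l-D_k).
\end{equation}
If all multipliers vanish, then using $A_K$ fully and $j$ at level $w^*$ costs nothing, so $T=0$. Otherwise $c_j(w^*)>0$. By scaling the constraint, the objective, and the multipliers, we may assume that $w^*=1$ and $c_j(1)=1$. With $u_l:=\sqrt{D_l}$, Lemma~\ref{lem:dual}(ii) becomes
\begin{equation}\label{eq:norm}
\sum_{l=0}^K\lambda_l\min\{u_l,1\}=1 .
\end{equation}
Let $\bar k$ be the smallest index with $u_{\bar k}\le1$, which exists because $D_K\le w^*$. Put
\[
\sigma:=u_K,\qquad v:=u_{\bar k},\qquad m:=\sum_{l<\bar k}\lambda_l,\qquad P(t):=\sum_{l=0}^K\lambda_l\bigl(\min\{t,u_l,1\}\bigr)^2\quad(t\ge0).
\]
By \eqref{eq:norm}, we have $m\le1$ and $T\ge L\ge\sigma\sum_l\lambda_lu_l\ge\sigma$. Also $P\le L$ everywhere. Since $\int_0^\infty(\min\{t,s\})^2\,t^{-2}\,dt=2s$ for $s>0$, equation \eqref{eq:norm} gives
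\begin{equation}\label{eq:two}
\int_0^\infty\frac{P(t)}{t^2}\,dt=2 .
\end{equation}

For $\bar k\le k\le K$, consider the solution that uses $A_k$ fully and $j$ at level $D_k\le1$. The first part costs $L-P(u_k)$ by \eqref{eq:costA}. The second costs at most $u_k$ by Lemma~\ref{lem:cost}(i). Hence \eqref{eq:primal} gives $P(u_k)\le u_k-E$. The function $P$ is convex between consecutive points of $\{u_K,\dots,u_{\bar k},1\}$, and so
\begin{equation}\label{eq:line}
P(t)\le t-E\qquad\text{for } t\in[\sigma,v].
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\int_\sigma^\infty\frac{P(t)}{t^2}\,dt\le1+\ln\frac T\sigma-\frac E\sigma .
\end{equation}

\smallskip\noindent\textit{The case $T\le1$.}
Here $P(1)\le L\le1-E$. By the convexity of $P$ on $[v,1]$, inequality \eqref{eq:line} extends to $[\sigma,1]$, which contains $[\sigma,T]$. Using $P\le L$ beyond $T$, we get
\[
\int_\sigma^\infty\frac{P(t)}{t^2}\,dt\le\int_\sigma^T\frac{t-E}{t^2}\,dt+\frac LT=\ln\frac T\sigma-\frac E\sigma+\frac{E+L}T,
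\]
which is \eqref{eq:claim}.

\smallskip\noindent\textit{The case $T>1$.}
Here $\bar k\ge1$, as otherwise pair $j$ alone would be a solution of cost $1$. Define
\[
C:=\sum_{l<\bar k}\lambda_l(D_l-v^2)=L-P(v),\qquad X:=\sum_{l<\bar k}\lambda_l(D_l-1)\ge0 .
\]
Then $C=X+m(1-v^2)$, and \eqref{eq:line} at $t=v$ gives $C\ge T-v$.

The last hypothesis of Lemma~\ref{lem:num} comes from one more solution. Let $W=D_{\bar k-1}>1$, and let $C_0\ge0$ be the cost \eqref{eq:costA} of $A_{\bar k-1}$. Then $C=C_0+m(W-v^2)$ and $X=C_0+m(W-1)$. The pair $i=i_{\bar k-1}$ is different from $j$, and it has $b_i=W-v^2$ and $c_i(b_i)=m(W-v^2)$. Use $A_{\bar k-1}$ fully, $j$ at level $1$, and $i$ at level $W-1\le b_i$. By \eqref{eq:primal}, Lemma~\ref{lem:cost}(i), and the Cauchy--Schwarz inequality,
\[
T-1\le C_0+m\sqrt{(W-v^2)(W-1)}\le\sqrt{CX}.
\]
Thus Lemma~\ref{lem:num} applies.

For $t\ge v$ we have $P(t)=P(v)+m(\min\{t^2,1\}-v^2)$, so $\int_v^\infty P(t)t^{-2}\,dt=P(v)/v+2m(1-v)$. Using \eqref{eq:line} on $[\sigma,v]$ and the identity $E+P(v)=T-C$, we obtain
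\[
\int_\sigma^\infty\frac{P(t)}{t^2}\,dt\le\ln\frac v\sigma-\frac E\sigma+\frac{T-C}{v}+2m(1-v)=\ln\frac v\sigma-\frac E\sigma+1+\Phi .
\]
As $\Phi\le\ln(T/v)$, this proves \eqref{eq:claim}.

\smallskip
To finish, note that $P(t)/t^2$ is constant on $(0,\sigma]$. Its integral over this interval is $P(\sigma)/\sigma$, which is at most $1-E/\sigma$ by \eqref{eq:line}. Together with \eqref{eq:two} and \eqref{eq:claim}, this gives $2\le2+\ln(T/\sigma)-2E/\sigma$. Since $\ln s\le s/e$ for all $s>0$,
\[
E\le\frac\sigma2\ln\frac T\sigma\le\frac T{2e}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:limit}}\label{sec:limit}

Let $N\ge10$ be an integer. In this section we put $\sigma=1/e$ and $u_k=e^{-k/N}$ for $k=0,\dots,N$. Let $a_k=u_{k-1}^2-u_k^2$ for $k\in[N]$. These numbers sum to $1-\sigma^2$, and each is at most $\eta:=2/N$. We consider the set $Q$ and the objective $f$ given by
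\[
Nx_0y_0+\sum_{k=1}^Na_kx_ky_k\ge1,\qquad f=\frac{\sqrt N}2(x_0+y_0)+\sum_{k=1}^N(u_{k-1}-u_k)x_k .
\]

\begin{lemma}\label{lem:opt}
We have $z(Q)=1$.
\end{lemma}

\begin{proof}
The value $1$ is attained when $x_0=y_0=1/\sqrt N$ and all other variables vanish. Conversely, take a point of $Q$ and let $s=\sqrt{Nx_0y_0}$, so that $s\ge\sigma$. The first term of $f$ is at least $s$. We may therefore assume that $s<1$, say $u_l\le s\le u_{l-1}$. Feasibility gives $\sum_{k=1}^N a_kx_k\ge1-s^2$. The ratio $(u_{k-1}-u_k)/a_k=1/(u_{k-1}+u_k)$ increases with $k$. The cheapest way to meet this linear constraint is thus to raise $x_1,x_2,\dots$ in order, and so
\[
\sum_{k=1}^N(u_{k-1}-u_k)x_k\ge1-u_{l-1}+\frac{u_{l-1}^2-s^2}{u_{l-1}+u_l}\ge1-s .\qedhere
\]
\end{proof}

Let $s_1=\sigma+\eta/\sigma<1$ and $s_2=(1-\eta)s_1+\eta\sqrt N$. Define $(\hat x,\hat y)\in B$ by
\[
\hat x_0=\hat y_0=\frac{s_2}{\sqrt N},\qquad \hat x_k=\hat y_k=t_k:=1-\frac{\sigma}{u_{k-1}+u_k}\quad(k\in[N]).
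\]

\begin{lemma}\label{lem:point}
The point $(\hat x,\hat y)$ belongs to $S(Q)$.
\end{lemma}

\begin{proof}
The McCormick inequality holds because $N\hat x_0\ge N\eta=2$.

Consider any cut \eqref{eq:cut}. The index $0$ is not in $J_1$, because $d^\Lambda>0$. It is not in $J_0$, because $\sum_{k=1}^Na_k<1$. By minimality, $I=\{0\}$. Put
\[
D:=d^\Lambda=\sigma^2+\sum_{k\in J_0}a_k\in[\sigma^2,1],\qquad H(s):=h\bigl(s/\sqrt N,s/\sqrt N\bigr)-r\quad(0\le s\le\sqrt N).
\]
The function $H$ is concave, and it is nonnegative on $[\sqrt D,\sqrt N]$ because the seed is valid. By subadditivity and the definition of $\phi$, every positive integer $\nu$ satisfies
\begin{equation}\label{eq:copies}
\nu\psi(\delta)\ge\psi(\nu\delta)\ge\phi(\nu\delta)\ge-H(s)\qquad\text{whenever } s\in[0,\sqrt N]\text{ and } s^2\ge D-\nu\delta .
\end{equation}
Let $\kappa=(-H(0))_+$ and $\beta=(1-s_1/\sqrt D)_+$. We bound the three parts of the cut at $(\hat x,\hat y)$.

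\smallskip\noindent\textit{The seed.}
We have $H(s_1)\ge-\kappa\beta$. This is clear if $s_1\ge\sqrt D$, and otherwise it follows from concavity on $[0,\sqrt D]$. Using concavity once more,
\begin{equation}\label{eq:part1}
H(s_2)\ge(1-\eta)H(s_1)+\eta H(\sqrt N)\ge-\kappa\beta+\eta H(\sqrt N).
\end{equation}

\smallskip\noindent\textit{The pairs in $J_1$.}
Apply \eqref{eq:copies} with $\delta=-a_k$, $s=\sqrt N$, and $\nu=\lfloor(N-1)/a_k\rfloor\ge N/(2a_k)$. This gives $\psi(-a_k)\ge-\eta a_kH(\sqrt N)$. By concavity, $\gamma_k(t_k,t_k)\ge t_k\psi(0)+(1-t_k)\psi(-a_k)$. Since $\sum_{k=1}^Na_k<1$, it follows that
\begin{equation}\label{eq:part2}
\sum_{k\in J_1}\gamma_k(t_k,t_k)\ge-\eta H(\sqrt N).
\end{equation}

\smallskip\noindent\textit{The pairs in $J_0$.}
Apply \eqref{eq:copies} with $\delta=a_k$, $s=0$, and $\nu\ge D/a_k$. Letting $\nu\to\infty$ shows that $\psi(a_k)\ge0$. Taking $\nu=\lceil D/a_k\rceil\le(D+\eta)/a_k$ then shows that $\psi(a_k)\ge\kappa a_k/(D+\eta)$. By concavity, $\gamma_k(t_k,t_k)\ge t_k\psi(a_k)$.

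The sum $\sum_{k\in J_0}(u_{k-1}-u_k)$ is the integral of the decreasing function $1/(2\sqrt w)$ over $\bigcup_{k\in J_0}[u_k^2,u_{k-1}^2]$. This subset of $[\sigma^2,1]$ has measure $D-\sigma^2$, so the integral is at most $\sqrt D-\sigma$. Hence
\[
\sum_{k\in J_0}t_ka_k=D-\sigma^2-\sigma\sum_{k\in J_0}(u_{k-1}-u_k)\ge D-\sigma\sqrt D\ge0 .
\]
Moreover, since $\sqrt D\ge\sigma$,
\[
\frac{D-\sigma\sqrt D}{D+\eta}\ge1-\frac{\sigma}{\sqrt D}-\frac\eta D\ge1-\frac{s_1}{\sqrt D}.
\]
We conclude that
\begin{equation}\label{eq:part3}
\sum_{k\in J_0}\gamma_k(t_k,t_k)\ge\kappa\beta .
\end{equation}

Adding \eqref{eq:part1}, \eqref{eq:part2}, and \eqref{eq:part3} shows that $(\hat x,\hat y)$ satisfies the cut.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
By Lemmas~\ref{lem:opt} and~\ref{lem:point}, we have $z(Q)=1$ and
\[
z(S(Q))\le f(\hat x,\hat y)=s_2+1-\sigma-\sigma\sum_{k=1}^N\frac{u_{k-1}-u_k}{u_{k-1}+u_k}=s_2+1-\sigma-\sigma N\tanh\frac1{2N}.
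\]
As $N\to\infty$, we have $s_2\to\sigma$, and the right-hand side tends to $1-\frac\sigma2=1-\frac1{2e}$.
\end{proof}

\begin{remark}\label{rem:price}
By Lemma~\ref{lem:opt}, the inequality $f\ge1$ is valid for $Q$. When the pairs $1,\dots,N$ are fixed at zero, it reduces to $\frac{\sqrt N}2(x_0+y_0)\ge1$. It is therefore an affine lifting of a seed for the minimal cover $I=\{0\}$. For large $N$, no combination of sequence-independent cover cuts implies it.
\end{remark}

\begin{thebibliography}{99}

\bibitem{cs} T.~Carnes and D.~B. Shmoys. Primal-dual schema for capacitated covering problems. \emph{Mathematical Programming}, 153, 2015.

\bibitem{cflp} R.~D. Carr, L.~K. Fleischer, V.~J. Leung, and C.~A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In \emph{Proceedings of SODA}, 2000.

\bibitem{cq} C.~Chekuri and K.~Quanrud. On approximating (sparse) covering integer programs. In \emph{Proceedings of SODA}, 2019.

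\bibitem{dsw} S.~S. Dey, A.~Santana, and Y.~Wang. New SOCP relaxation and branching rule for bipartite bilinear programs. \emph{Optimization and Engineering}, 20, 2019.

\bibitem{fmv} A.~Fielbaum, I.~Morales, and J.~Verschae. A water-filling primal-dual algorithm for approximating non-linear covering problems. In \emph{Proceedings of ICALP}, 2020. arXiv:1912.12151.

\bibitem{gl} G.~V. Gens and E.~V. Levner. Computational complexity of approximation algorithms for combinatorial problems. In \emph{Mathematical Foundations of Computer Science}, 1979.

\bibitem{goemans} M.~X. Goemans. Worst-case comparison of valid inequalities for the TSP. \emph{Mathematical Programming}, 69, 1995.

\bibitem{gdr} X.~Gu, S.~S. Dey, and J.-P.~P. Richard. Lifting convex inequalities for bipartite bilinear programs. arXiv:2106.12625, 2021.

\bibitem{gdr2} X.~Gu, S.~S. Dey, and J.-P.~P. Richard. Solving sparse separable bilinear programs using lifted bilinear cover inequalities. arXiv:2208.00345, 2022.

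\bibitem{gns} Z.~Gu, G.~L. Nemhauser, and M.~W.~P. Savelsbergh. Sequence independent lifting in mixed integer programming. \emph{Journal of Combinatorial Optimization}, 4, 2000.

\bibitem{mccormick} G.~P. McCormick. Computability of global solutions to factorable nonconvex programs: Part~I. \emph{Mathematical Programming}, 10, 1976.

\bibitem{trc} M.~Tawarmalani, J.-P.~P. Richard, and K.~Chung. Strong valid inequalities for orthogonal disjunctions and bilinear covering sets. \emph{Mathematical Programming}, 124, 2010.

\bibitem{wolsey} L.~A. Wolsey. Valid inequalities and superadditivity for 0-1 integer programs. \emph{Mathematics of Operations Research}, 2, 1977.

\end{thebibliography}

\end{document}
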